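\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\dev}{\mathrm{dev}}

\title{A Capacity Law for Knowledge Distillation with Reward Guidance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preference feedback has been proposed as a way to overcome the capacity gap in knowledge distillation. We determine how much capacity it can save. Suppose that the true reward lies in a class of size $e^L$, that there are $e^D$ possible responses, and that the teacher is arbitrary. In the worst case, matching the teacher's reward within $\eps$ using $N$ preference labels requires a student class of log-size
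\[
\Theta\Big(L+\frac{LD}{\log(1+u)}\Big),\qquad u=\frac{(N+L)\,\eps^2}{L},
\]
under mild conditions on the parameters. The bounds match without logarithmic factors. When $u$ is large and $\log u\ll D$, we also identify the leading constant, which is one. The upper bound is attained by an online algorithm that needs no coverage assumption and only samples from the teacher. The lower bound holds for every student architecture, with full knowledge of the teacher and adaptively chosen comparisons. We also show that labels on the teacher's own responses cannot attain this law, and we construct token-level students for white-box distillation.
\end{abstract}

\section{Introduction}
Knowledge distillation (KD) \cite{hinton} trains a small student to replace a large language model. Its central obstacle is the capacity gap: the student cannot store everything the teacher knows. Jia \cite{jia} proposed preference-based knowledge distillation (PbKD) as a way around this obstacle. The student need not copy the teacher. It only has to perform as well as the teacher under every reward model (RM) that remains plausible after seeing preference labels. More labels leave fewer plausible RMs, so one expects a smaller student to suffice.

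Existing theory does not say whether this is true. The guarantees in \cite{jia} compare the trained student with the best member of a given class, and leave open how far that member is from the teacher. Guarantees for imitation with a reward class \cite{syed,joshi} compare with the teacher, but do not limit the size of the student. We therefore ask: \emph{how large must a student be to match an arbitrary teacher, and how much capacity do preference labels save?}

We answer this question up to universal constants. Let $L$ be the log-size of the RM class and $D$ the log-size of the response space. For responses of $H$ tokens from a vocabulary $\A$, we have $D=H\log|\A|$. Measure capacity by the log-size of the student class. With $N$ labels and target accuracy $\eps$, the required capacity is
\begin{equation}\label{eq:law}
B^*\asymp L+\frac{LD}{\log(1+u)},\qquad u:=\frac{(N+L)\eps^2}{L}.
\end{equation}
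The number $u$ is a signal-to-noise ratio. It compares $\eps^2$ with the squared error $L/(N+L)$ at which rewards can be estimated from $N$ labels. Table~\ref{tbl} lists the resulting regimes.

\begin{table}[h]
\centering
\caption{Capacity needed to match an arbitrary teacher within $\eps$ (Theorem~\ref{thm:law}).}\label{tbl}
\begin{tabular}{lll}
\toprule
{\bf Labels} & {\bf Capacity} & {\bf Effect of more labels}\\
\midrule
$N\lesssim L$ & $\Theta(LD/\eps^2)$ & none\\
$L\lesssim N\lesssim L/\eps^2$ & $\Theta(L^2D/(N\eps^2))$ & capacity falls as $1/N$\\
$u\to\infty$, $\log u=o(D)$ & $(1+o(1))\,LD/\log u$ & capacity falls as $1/\log u$\\
$\log u\gtrsim D$ & $\Theta(L)$ & none\\
\bottomrule
\end{tabular}
\end{table}

Reward guidance thus does reduce the capacity gap. The first $L/\eps^2$ labels shrink the student by a factor of order $1/\eps^2$. Beyond that point, a student as small as a constant number of RMs requires exponentially many labels in the response length. Access to the teacher's probabilities does not change the law.

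The upper bound represents the student by a few RMs. Some are posterior samples, combined through an order statistic that remains accurate on the responses the student selects. The others are clipped corrections, found by a min-max game against the teacher. For the lower bound, we construct a class in which the teacher is compatible with exponentially many rewards, and $N$ adaptive comparisons cannot single out the true one. The student is then forced to memorize the teacher's responses.

\section{Related Work}
\noindent\textbf{Reward-Guided Distillation and Imitation.}
PbKD \cite{jia} minimizes the worst-case gap to the teacher over a preference confidence set, a device also used in offline preference learning \cite{zhan}. Syed and Schapire \cite{syed} and Joshi et al.\ \cite{joshi} bound the number of demonstrations needed to match an arbitrary demonstrator under a finite reward class. Viano et al.\ \cite{viano} study imitation when only the expert's value function is realizable. These works bound sample complexity, while our subject is the size of the student. Busbridge et al.\ \cite{busbridge} fit empirical scaling laws for distillation without reward feedback.

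\noindent\textbf{Small Simulators.}
The closest results concern $N=0$. The regularity and leakage-simulation lemmas \cite{ttv,jp,vz} imitate an arbitrary conditional distribution by combining a few test functions. Their multiplicative-weights proof gives the $O(LD/\eps^2)$ entry of Table~\ref{tbl}. Blanc et al.\ \cite{blanc} prove that a $1/\eps^2$ size overhead is necessary in the related hardcore theorem, for circuits with binary outputs. In these results there is no true test about which feedback is available. To our knowledge, the tradeoff between labels and capacity has not been determined before.

\noindent\textbf{Reward Ensembles.}
Pessimistic ensembles are used against reward overoptimization \cite{coste,barla}, whose scaling is studied in \cite{gao,aouad}. Hanneke, Livni and Moran \cite{hlm} obtain near-optimal mistake bounds with sparse majority votes. Our order-statistic step builds on these ideas. Our lower bound shows that, when labels are plentiful, no other representation is asymptotically smaller in the worst case.

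\section{Problem Formulation}
Let $\X$ and $\Y$ be finite sets of prompts and responses, with $|\Y|\ge2$ and $D=\log|\Y|$. Logarithms are natural. For a prompt distribution $d_0$, a policy $\pi$ and a function $r$ on $\X\times\Y$, write
\[
J(\pi,r)=\E_{x\sim d_0,\,y\sim\pi(\cdot\mid x)}\,r(x,y),\qquad \Gamma(\pi,r)=J(\pi_E,r)-J(\pi,r).
\]
Here $\pi_E$ is the teacher. It may be stochastic, suboptimal and arbitrarily complex. We abbreviate $J(\pi_E,\cdot)+J(\pi,\cdot)$ by $J(\pi_E+\pi,\cdot)$.

\noindent\textbf{Preference Learning.}
The true reward $r^*$ lies in a known class $\G\subseteq[0,1]^{\X\times\Y}$ with $\log|\G|\le L$, where $L\ge1$. A \emph{comparison} is a triple $z=(x,y,y')$. Its label $o\in\{0,1\}$ follows the Bradley--Terry model under $r^*$, where
\[
\mathbb{P}_r(o=1\mid z)=\sigma(\Delta_r(z)),\qquad \Delta_r(z)=r(x,y)-r(x,y'),\qquad \sigma(a)=1/(1+e^{-a}).
\]
A \emph{learner} is given $d_0$ and $\pi_E$, makes at most $N$ adaptively chosen comparisons, and outputs a student. It may be randomized and has unlimited computation.

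\begin{definition}[\bf Student Capacity]\label{def:cap}
A finite policy class $\Pi$ is \emph{$(N,\eps)$-sufficient} for $\G$ if some learner outputs $\hat\pi\in\Pi$ with
\[
\E\big[\Gamma(\hat\pi,r^*)_+\big]\le\eps\qquad\text{for every }d_0,\ \pi_E\text{ and }r^*\in\G,
\]
where $a_+=\max(a,0)$. Let $B(\G,N,\eps)$ be the least $\log|\Pi|$ over such classes. Let $B^*$ be the supremum of $B(\G,N,\eps)$ over all $\X$ and all $\G$ with $\log|\G|\le L$.
\end{definition}

The class $\Pi$ is an architecture. It can be designed with full knowledge of $\G$, but is fixed before the teacher is seen. A model with $b$ trainable bits has $|\Pi|\le2^b$, whatever its frozen components and inference procedure. The positive part in the definition prevents lucky training runs from compensating for bad ones.

\begin{assumption}[\bf Parameter Range]\label{asp}
For a constant $A\ge3$, we have $1/|\Y|\le\eps\le1/A$ and $L\ge A\log\big((N+1)D/\eps\big)$.
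\end{assumption}

This asks that the response space be large, and that an RM have at least logarithmically many bits. Throughout, $u$ is defined by Eq.~\eqref{eq:law}, and $c,C>0$ denote universal constants. We make no attempt to optimize numerical constants.

\begin{theorem}[\bf Capacity Law]\label{thm:law}
If Assumption~\ref{asp} holds with a sufficiently large universal $A$, then
\[
c\Big(L+\frac{LD}{\log(1+u)}\Big)\le B^*\le C\Big(L+\frac{LD}{\log(1+u)}\Big).
\]
Moreover, for every $\delta\in(0,1)$ there is $A_\delta$ such that, if Assumption~\ref{asp} holds with $A=A_\delta$ and $A_\delta\le u\le|\Y|^{1/A_\delta}$, then
\[
(1-\delta)\frac{LD}{\log u}\le B^*\le(1+\delta)\frac{LD}{\log u}.
\]
\end{theorem}

Theorem~\ref{thm:law} is the combination of Theorem~\ref{thm:upper} in Section~\ref{sec:upper} and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}. Section~\ref{sec:token} treats token-level students. All proofs are in the Appendix.

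\section{Online PbKD with a Small Student}\label{sec:upper}
\subsection{Algorithm}
Fix a default response $y_0$, and center each RM as $\bar r(x,y)=r(x,y)-r(x,y_0)\in[-1,1]$. Centering does not change $\Gamma$.

Algorithm~\ref{alg:student} turns a distribution $w$ over $\G$ into a small student. It first forms a reward estimate $m$ as an order statistic of $k$ samples from $w$. If $u$ is large, the student maximizes $m$. Otherwise $m$ is too inaccurate, and the student is corrected using the teacher. Each correction is an RM that maximizes the penalized gap
\[
U(\pi,r)=\Gamma(\pi,r)-2\eta\,S(\pi,r),\qquad S(\pi,r)=J\big(\pi_E+\pi,(\bar r-m)^2\big).
\]
This is a counterpart of the Lagrangian objective of \cite{jia}, with distance from $m$ in place of the likelihood penalty. The parameters are
\begin{align}
u\ge10^8:&\quad \kappa=\max\Big\{2,\Big\lceil\frac{D}{\log(u/10^4)}\Big\rceil\Big\},\quad j=\Big\lceil\frac{10^4\kappa}{u}\Big\rceil,\quad k=\kappa+j-1;\label{eq:rich}\\
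u<10^8:&\quad j=\Big\lceil\log\frac{|\Y|}{\eps^2}\Big\rceil,\quad k=2j-1,\quad\eta=\frac{u}{4\cdot10^9\,\eps},\quad K=\Big\lceil\frac{2D}{\eta\eps}\Big\rceil.\label{eq:poor}
\end{align}
Thus $m$ is a low quantile or the minimum in the first case, and a median in the second. Ties are broken by a fixed rule.

\begin{algorithm}[h]
\caption{Student Construction}\label{alg:student}
\KwIn{Distribution $w$ over $\G$, prompt distribution $d_0$, teacher $\pi_E$, parameters $\eps,u$.}
Draw $r_1,\dots,r_k$ independently from $w$\;
Let $m(x,y)$ be the $j$-th smallest of $\bar r_1(x,y),\dots,\bar r_k(x,y)$\;
\lIf{$u\ge10^8$}{\Return the greedy policy $x\mapsto\arg\max_y m(x,y)$}
\For{$i=1,\dots,K$}{
$\pi_i(y\mid x)\propto\exp\big(\eta\,i\,m(x,y)+\eta\sum_{l<i}c_l(x,y)\big)$\;
$f_i\leftarrow\arg\max_{r\in\G}U(\pi_i,r)$\;
$c_i\leftarrow\bar f_i-m$, clipped pointwise to $[-1/\eta,1/\eta]$\;}
\Return the policy $\pi_i$ with the smallest $U(\pi_i,f_i)$\;
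\end{algorithm}

Algorithm~\ref{alg:online} supplies $w$. It maintains a tempered posterior and collects labels on responses of the teacher and of the current student.

\begin{algorithm}[h]
\caption{Online PbKD with a Small Student}\label{alg:online}
\For{$t=1,\dots,\max(N,1)$}{
$w_t(r)\propto\prod_{i<t}\mathbb{P}_r(o_i\mid z_i)^{1/2}$ for $r\in\G$\;
Obtain $\pi^t$ from Algorithm~\ref{alg:student} with $w=w_t$\;
If $N\ge1$, draw $x\sim d_0$ and $y\sim\frac12(\pi_E+\pi^t)(\cdot\mid x)$, and obtain the label $o_t$ of $z_t=(x,y,y_0)$\;}
\KwOut{The single student $\pi^t$, for a uniformly random round $t$.}
\end{algorithm}

\subsection{Learning Guarantee}
\begin{theorem}[\bf Achievability]\label{thm:upper}
For every $\G$, $N\ge0$ and $\eps\in(0,1]$, the output of Algorithm~\ref{alg:online} satisfies $\E[\Gamma(\hat\pi,r^*)_+]\le\eps$. It lies in a class $\Pi$, independent of $d_0$, $\pi_E$ and $r^*$, with
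\[
\log|\Pi|\le CL\Big(1+\frac{\log(|\Y|/\eps)}{\log(1+u)}\Big).
\]
If $u\ge10^8$, then moreover $\log|\Pi|\le\big(1+10^4/u\big)\big(2+D/\log(u/10^4)\big)L$.
\end{theorem}

\begin{remark}[\bf Black-Box Access Suffices]
Draw $n$ prompts with one teacher response each, and run the algorithm with the empirical distribution in place of $(d_0,\pi_E)$. For fixed $\pi$, the empirical gap under $r^*$ is an average of $n$ independent variables in $[-1,1]$ with mean $\Gamma(\pi,r^*)$. Its expected maximal deviation over $\Pi$ is at most $\sqrt{2\log(2|\Pi|)/n}$. Hence $n\ge2\log(2|\Pi|)/\eps^2$ teacher samples give accuracy $2\eps$.
\end{remark}

\section{Limits of PbKD}\label{sec:lower}
\subsection{Construction}
We use $n$ equally likely prompts and a deterministic teacher. The class consists of about $e^L$ random binary tables, with entries of mean $p$, scaled by an amplitude $\rho$. Call a table \emph{compatible} with the teacher if its average along the teacher's responses is a prescribed value $q>p$. Compatible tables are plentiful as long as $n\,\kl(q,p)$ is less than $L$, where $\kl$ is the Bernoulli relative entropy.

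If the labels carry too little information, the learner cannot tell which compatible table is the true one. Any response other than the teacher's is then worth about $\rho p$, while the teacher earns $\rho q$. So the student must reproduce many of the teacher's $n$ responses, which takes capacity of order $nD$. Optimizing the parameters gives $\kl(q,p)\asymp\log(1+u)$, which explains the form of Eq.~\eqref{eq:law}.

\subsection{Lower Bounds}
\begin{theorem}[\bf Converse]\label{thm:lower}
If Assumption~\ref{asp} holds with a sufficiently large universal $A$, then
\[
B^*\ge c\big(L+LD/\log(1+u)\big).
\]
For every $\delta\in(0,1/10]$ there is $A_\delta$ such that, if Assumption~\ref{asp} holds with $A=A_\delta$ and $u\ge A_\delta$, then $B^*\ge(1-8\delta)LD/\log u$.
\end{theorem}

\begin{remark}[\bf White-Box Access and Automatic Labels]
The learner in Theorem~\ref{thm:lower} knows the teacher exactly. The online variant in \cite{jia} avoids annotation by always declaring the teacher the winner. A learner can generate such labels by itself, so they count as $N=0$. In the worst case, any method using only those labels needs capacity $\Omega(LD/\eps^2)$.
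\end{remark}

Genuine labels must also be spent in the right place. A natural offline protocol annotates only the teacher's outputs, and this is not enough.

\begin{proposition}[\bf Offline Labels on Teacher Responses]\label{prop:offline}
Let Assumption~\ref{asp} hold for $N=0$ with a sufficiently large $A$. Allow the learner arbitrarily many comparisons, but only among $y_0$ and responses in the support of the teacher. Then some class with $\log|\G|\le L$ requires capacity at least $cLD/\eps$.
\end{proposition}

In contrast, Algorithm~\ref{alg:online} attains capacity $O(LD)$ with $L/\eps^2$ labels.

\section{Moment-Matching PbKD}\label{sec:token}
The students above optimize over whole responses. In the white-box model of \cite{jia}, where the teacher's $Q$-function is realizable, the construction can instead be applied token by token.

Let $\Y=\A^H$ with $|\A|\ge2$, and let a state $s$ be a prompt followed by fewer than $H$ tokens. For $r^*:\X\times\Y\to[0,1]$, let $Q^*(s,a)$ be the expected reward when the teacher completes the prefix $(s,a)$. Assume that $Q^*$ belongs to a known class $\F$ of $[0,1]$-valued critics with $\log|\F|\le L$.

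\begin{theorem}[\bf Token-Level Students]\label{thm:token}
For every $N\ge0$ and $\eps\in(0,1]$, a learner using $N$ comparisons of whole responses attains $\E[\Gamma(\hat\pi,r^*)_+]\le\eps$ with an autoregressive student. Its next-token distribution at each position is computed from at most
\[
K_{\rm tok}=C\Big(1+\frac{\log(|\A|H/\eps)}{\log(1+u/H^2)}\Big)
\]
critics. The student lies in a class independent of the teacher, with $\log|\Pi|\le HLK_{\rm tok}$.
\end{theorem}

For example, if $\eps/H\ge1/|\A|$ and $N\ge LH^2/\eps^2$, then $O(\log|\A|)$ critics per position suffice, and the capacity is $O(LD)$.

\section{Conclusion}
We determined the worst-case capacity needed to distill an arbitrary teacher with reward guidance. Labels and capacity trade off in inverse proportion until $N$ reaches $L/\eps^2$, and only logarithmically afterwards. A small ensemble of RMs, trained with on-policy labels, is optimal among all student representations.

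\noindent\textbf{Limitations.}
(1) \emph{Worst-case classes}: structured reward classes can require less capacity. Our hard classes are random, and we do not show that their members have small circuits. (2) \emph{Computation}: training as written enumerates the reward class and the responses. (3) \emph{Horizon}: we do not know whether the factor $H^2$ in Theorem~\ref{thm:token} is necessary.

\appendix
\section{Supporting Lemmas}

\subsection{Error of the Tempered Posterior}
The following argument is standard for tempered posteriors \cite{zhang}.

\begin{lemma}[\bf Posterior Error]\label{lem:post}
Let each comparison $z_t$ be chosen using past observations and internal randomness, and let $w_t$ be as in Algorithm~\ref{alg:online}. Then
\[
\sum_{t=1}^N\E\,\E_{r\sim w_t}\big(\Delta_r(z_t)-\Delta_{r^*}(z_t)\big)^2\le52L.
\]
\end{lemma}
\begin{proof}
Let $W_t=\sum_{r\in\G}\prod_{i<t}\big(\mathbb{P}_r(o_i\mid z_i)/\mathbb{P}_{r^*}(o_i\mid z_i)\big)^{1/2}$. Then $\log W_1\le L$ and $W_{N+1}\ge1$. Condition on the past and on $z_t$. Since $\log a\le a-1$,
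\[
\E\log\frac{W_{t+1}}{W_t}\le-\frac12\,\E_{r\sim w_t}\sum_o\Big(\sqrt{\mathbb{P}_r(o\mid z_t)}-\sqrt{\mathbb{P}_{r^*}(o\mid z_t)}\Big)^2.
\]
The inner sum is at least the squared total variation distance, which is $(\sigma(\Delta_r(z_t))-\sigma(\Delta_{r^*}(z_t)))^2$. On $[-1,1]$ we have $(\sigma')^2\ge1/26$. Take expectations and sum over $t$.
\end{proof}

\subsection{Order Statistics and Corrections}
For a distribution $w$ over $\G$, put $v(x,y)=\E_{r\sim w}(\bar r(x,y)-\bar r^*(x,y))^2$. Let $m$ be as in Algorithm~\ref{alg:student}. Let $Z_+(x)$ and $Z_-(x)$ be the smallest nonnegative numbers such that
\[
-Z_-(x)\sqrt{v(x,y)}\le m(x,y)-\bar r^*(x,y)\le Z_+(x)\sqrt{v(x,y)}\qquad\text{for all }y.
\]

\begin{lemma}[\bf Order Statistics]\label{lem:order}
For every $x$, $y$ and $a>0$,
\[
\Pr(Z_+(x)^2>a)\le|\Y|2^ka^{-(k-j+1)},\qquad\Pr(Z_-(x)^2>a)\le|\Y|2^ka^{-j},
\]
and $\E(\bar r^*(x,y)-m(x,y))_+^2\le(k/j)\,v(x,y)$.
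\end{lemma}
\begin{proof}
At a fixed $(x,y)$, each sample differs from $\bar r^*$ by more than $\sqrt{av}$ with probability at most $1/a$. An upward deviation of $m$ requires $k-j+1$ such samples, and a downward deviation requires $j$. Take a union bound over subsets of the samples and over $y$. For the last claim, $j$ samples are at most $m$, so $j(\bar r^*-m)_+^2\le\sum_i(\bar r_i-\bar r^*)^2$.
\end{proof}

The next proof is an analysis of exponential weights with a hint \cite{rs}.

\begin{lemma}[\bf Clipped Corrections]\label{lem:boost}
For any $m$, $\eta>0$ and $K\ge1$, the policy $\pi$ returned by the loop of Algorithm~\ref{alg:student} satisfies
\[
\Gamma(\pi,r)\le\frac{D}{\eta K}+2\eta\,S(\pi,r)\qquad\text{for all }r\in\G.
\]
\end{lemma}
\begin{proof}
Fix $x$ and put $\Phi_i=\log\sum_y\exp\big(\eta\sum_{l\le i}(m+c_l)(x,y)\big)$, so that $\Phi_0=D$. Then
\[
\Phi_i-\Phi_{i-1}=\log\E_{\pi_i}e^{\eta c_i}-\log\E_{\pi_i}e^{-\eta m}\le\eta\,\E_{\pi_i}(m+c_i)+\eta^2\,\E_{\pi_i}c_i^2.
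\]
We used $e^a\le1+a+a^2$ for $a\le1$ on the first term, and Jensen's inequality on the second. Also $\Phi_K\ge\eta\sum_i\E_{\pi_E}(m+c_i)$. Summing over $i$ and averaging over $x$ gives
\[
\sum_{i=1}^K\Gamma(\pi_i,m+c_i)\le\frac D\eta+\eta\sum_{i=1}^KS(\pi_i,f_i).
\]
Clipping changes a number $a$ by $(|a|-1/\eta)_+\le\eta a^2$. Hence $\Gamma(\pi_i,f_i)\le\Gamma(\pi_i,m+c_i)+\eta S(\pi_i,f_i)$, and so $\sum_iU(\pi_i,f_i)\le D/\eta$. The returned index therefore satisfies $\max_rU(\pi_i,r)=U(\pi_i,f_i)\le D/(\eta K)$.
\end{proof}

\subsection{Information in Adaptive Comparisons}
A \emph{transcript} $T$ is a sequence of $N$ comparisons with their labels. The divergence comparison in the next proof is of the kind used for hypothesis testing with unbalanced priors \cite{pensia}.

\begin{lemma}[\bf Label Information]\label{lem:info}
Let $\theta\in\{0,1\}^{\X\times\Y}$ be random, and let a deterministic adaptive strategy produce $T$ under the reward $\rho\theta$. Then $I(\theta;T)\le N\rho^2/8$. If some entries of $\theta$ are fixed and the others are independent ${\rm Bernoulli}(p)$ with $p\le e^{-3}$, then $I(\theta;T)\le N\rho^2p\log(1/p)$.
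\end{lemma}
\begin{proof}
We use $\kl(\sigma(a),\sigma(b))\le(a-b)^2/8$. The information is at most the average divergence from the transcript generated by fair coins. The chain rule then gives the first bound.

For the second bound, independence gives $I(\theta;T)\le\sum_\xi I(\theta_\xi;T\mid\theta_{-\xi})$, where $\xi$ ranges over the random entries. Fix $\xi$ and $\theta_{-\xi}$. Let $Q_0,Q_1$ be the laws of $T$ given $\theta_\xi=0,1$, and let $\lambda=dQ_1/dQ_0$. The information is $\E_{Q_0}F(\lambda)$ and ${\rm KL}(Q_0\|Q_1)=\E_{Q_0}G(\lambda)$, where
\[
F(\lambda)=p\lambda\log\lambda-(1-p+p\lambda)\log(1-p+p\lambda),\qquad G(\lambda)=\lambda-1-\log\lambda.
\]
We claim that $F\le3p\log(1/p)\,G$. Both functions and their first derivatives vanish at $1$. For $\lambda\le e^2$ we have $F''(\lambda)\le p/\lambda\le e^2p\,G''(\lambda)$, and $e^2\le3\log(1/p)$. For $\lambda>e^2$ we have $F(\lambda)\le p\lambda\log\lambda-p\lambda\log(p\lambda)=p\lambda\log(1/p)$ and $G(\lambda)\ge\lambda/3$. This proves the claim.

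Let $N_\xi$ count the comparisons involving $\xi$. The chain rule gives ${\rm KL}(Q_0\|Q_1)\le(\rho^2/8)\,\E_{Q_0}N_\xi$. Averaged over $\theta_{-\xi}$, the last expectation is at most $\E N_\xi/(1-p)$. Since $\sum_\xi N_\xi\le2N$ and $3/(4(1-p))\le1$, the bound follows.
\end{proof}

\section{Proofs for Online PbKD}
We first isolate a statement that will also be used for token-level students.

\begin{lemma}[\bf One Call of Algorithm~\ref{alg:student}]\label{lem:call}
Let $(w,d_0,\pi_E)$ be random, and let Algorithm~\ref{alg:student} return $\pi$ using fresh samples and fixed parameters $\eps\in(0,1]$, $u>0$. If
\begin{equation}\label{eq:var}
\E\,J(\pi_E+\pi,v)\le208\,\eps^2/u,
\end{equation}
then $\E[\Gamma(\pi,r^*)_+]\le\eps$.
\end{lemma}
\begin{proof}
\textbf{Case 1: $u\ge10^8$.} Put $b=u/10^4$. Eq.~\eqref{eq:rich} gives $k\le(1+1/b)\kappa$, $k/j\le2b$ and $|\Y|^{1/\kappa}\le b$. By Lemma~\ref{lem:order}, $\Pr(Z_+(x)^2>a)\le(4b/a)^\kappa$. As $\kappa\ge2$, integration gives $\E Z_+(x)^2\le8b$.

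The greedy policy has $J(\pi,m)\ge J(\pi_E,m)$, so
\[
\Gamma(\pi,r^*)_+\le J\big(\pi_E,(\bar r^*-m)_+\big)+J\big(\pi,Z_+\sqrt v\big).
\]
Apply Cauchy--Schwarz to both terms, and use the last claim of Lemma~\ref{lem:order} for the first. This does not require $\pi$ to be independent of $Z_+$. We obtain
\[
\E[\Gamma(\pi,r^*)_+]\le\big(\sqrt{2b}+\sqrt{8b}\big)\sqrt{208\,\eps^2/u}=\sqrt{18\cdot208/10^4}\;\eps\le\eps.
\]

\textbf{Case 2: $u<10^8$.} Let $Z=\max(Z_+,Z_-)$. Since $k=2j-1$, Lemma~\ref{lem:order} gives
\[
\Pr(Z(x)^2>11)\le|\Y|(4/11)^j\le|\Y|e^{-j}\le\eps^2.
\]
Pointwise, $(m-\bar r^*)^2\le11v+4\cdot\mathbf 1\{Z^2>11\}$. The indicator depends on $x$ but not on $y$. Therefore
\[
\E\,S(\pi,r^*)\le2288\,\eps^2/u+8\eps^2\le10^9\eps^2/u.
\]
The bound in Lemma~\ref{lem:boost} is nonnegative, so it also bounds $\Gamma(\pi,r^*)_+$. By Eq.~\eqref{eq:poor}, each of its two terms has expectation at most $\eps/2$.
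\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $t$ be the uniformly chosen output round, and let $v_t$ be the function $v$ for $w=w_t$. Since $\Delta_r(x,y,y_0)=\bar r(x,y)$, Lemma~\ref{lem:post} gives $\E J(\pi_E+\pi^t,v_t)\le104L/N$ for $N\ge1$. This quantity is also always at most $8$. In all cases it is at most $208L/(N+L)=208\eps^2/u$, and Lemma~\ref{lem:call} applies.

If $u\ge10^8$, the student is determined by $k$ members of $\G$. Thus $\log|\Pi|\le kL$, and Eq.~\eqref{eq:rich} gives both size bounds. If $u<10^8$, the student is determined by an index $i\le K$ and at most $k+K$ members of $\G$. Thus $\log|\Pi|\le(k+2K)L$. In this range $k+2K\le C\log(|\Y|/\eps)/u$, and $u\ge\log(1+u)$.
\end{proof}

\section{Proofs for the Lower Bounds}
\subsection{A Reduction to Random Tables}
Let $\X=[n]$ with uniform $d_0$, and let $0<p<q\le1$ with $qn$ an integer. Let $P_0$ be the law of a table $\theta\in\{0,1\}^{\X\times\Y}$ with independent ${\rm Bernoulli}(p)$ entries. For a deterministic teacher $g_E:\X\to\Y$, call $\theta$ \emph{compatible} if $\sum_x\theta(x,g_E(x))=qn$. The standard bound for binomial probabilities gives
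\[
P_0(\text{compatible})\ge e^{-n\,\kl(q,p)}/(n+1).
\]
Let $P$ be $P_0$ conditioned on compatibility. Under $P$, the teacher's entries contain $qn$ ones in uniformly random positions. The other entries are independent of these and remain independent ${\rm Bernoulli}(p)$. For a policy $\pi$, define its agreement with the teacher and its deviation by
\[
{\rm agr}(\pi)=\frac1n\sum_x\pi(g_E(x)\mid x),\qquad\dev_\pi(\theta)=J(\pi,\theta)-p-(q-p)\,{\rm agr}(\pi).
\]
The deviation is at most $1$, has mean zero under $P$, and is affine in $\pi$.

The next lemma transfers hardness from $P$ to a class of size $e^L$, for all adaptive learners at once. It adapts the soft-covering method of information theory \cite{hv,cuff}.

\begin{lemma}[\bf Hard Class]\label{lem:hard}
Let $\rho,\tau,\alpha\in(0,1]$, $s\ge1$ and $\Lambda=N\log(2n|\Y|^2)+nD+5$. Suppose that, for every $g_E$:
\begin{enumerate}
\item[(i)] every deterministic strategy with $N$ comparisons has $I(\theta;T)\le s/20-1$ under the reward $\rho\theta$, $\theta\sim P$;
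\item[(ii)] $P(\dev_g>\tau)\le\tau e^{-s}/40$ for every deterministic policy $g$;
\item[(iii)] $\lfloor e^L\rfloor\,e^{-n\,\kl(q,p)}/(n+1)\ge10^4e^s\Lambda/\tau$.
\end{enumerate}
Then there is a class $\G$ with $\log|\G|\le L$ and the following property. For every $\Pi$ with $\log|\Pi|\le n(\alpha D-2)$, there are a teacher $g_E$ and a distribution over rewards $r^*=\rho\theta\in\G$, with $\theta$ compatible, such that every learner with output in $\Pi$ has
\[
\Pr\Big(\Gamma(\hat\pi,r^*)\ge\rho\big[(1-\alpha)(q-p)-2\tau\big]\Big)\ge\frac34.
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: Choosing the class.} Draw $\lfloor e^L\rfloor$ tables independently from $P_0$, and let $\G$ consist of these tables scaled by $\rho$. Fix $g_E$. Let $M$ be the number of compatible draws and $\hat P$ their empirical distribution. Conditionally on which draws are compatible, these are independent samples from $P$. By (iii) and a Chernoff bound, $M\ge5000e^s\Lambda/\tau$ with probability at least $0.99$. Condition on such a value of $M$.

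For a transcript $T=(z_i,o_i)_{i\le N}$, define
\[
\ell_T(\theta)=\prod_i\mathbb{P}_{\rho\theta}(o_i\mid z_i),\qquad\bar\ell_T=\E_P\ell_T,\qquad R_T=\ell_T/\bar\ell_T,\qquad\varphi_T=R_T\mathbf 1\{R_T\le e^s\}.
\]
Call the teacher \emph{good} if
\begin{align}
\E_{\hat P}\varphi_T&\ge\E_P\varphi_T-1/20&&\text{for every transcript }T,\label{eq:good1}\\
\hat P(\dev_g>\tau)&\le\tau e^{-s}/20&&\text{for every deterministic policy }g.\label{eq:good2}
\end{align}
We have $0\le\varphi_T\le e^s$ and $\E_P\varphi_T\le1$. By the multiplicative Chernoff bound, \eqref{eq:good1} fails for a given $T$ with probability at most $\exp(-Me^{-s}/800)\le e^{-6\Lambda}$. By (ii), \eqref{eq:good2} fails for a given $g$ with probability at most $\exp(-M\tau e^{-s}/120)\le e^{-6\Lambda}$. There are at most $e^\Lambda$ transcripts and at most $e^\Lambda$ deterministic policies. Each teacher is therefore good with probability greater than $3/4$. Fix a draw of the tables for which at least $3/4$ of all teachers are good.

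\textbf{Step 2: Choosing the teacher.} Fix $\pi$ and draw $g_E$ uniformly. The variables $Y_x=\pi(g_E(x)\mid x)$ are independent, lie in $[0,1]$, and have mean $1/|\Y|$. By convexity, $\E|\Y|^{Y_x}\le2$. Markov's inequality gives $\Pr({\rm agr}(\pi)>\alpha)\le2^n|\Y|^{-\alpha n}$. The union bound over $\Pi$ is at most $(2/e^2)^n<1/2$. Hence some good teacher has ${\rm agr}(\pi)\le\alpha$ for all $\pi\in\Pi$. Fix this teacher, and take $r^*=\rho\theta$ with $\theta\sim\hat P$.

\textbf{Step 3: Randomized students.} Any policy $\pi$ is a mixture of deterministic policies $g$. By convexity and $\dev_g\le1$,
\[
(\dev_\pi-\tau)_+\le\E_g(\dev_g-\tau)_+\le\E_g\mathbf 1\{\dev_g>\tau\}.
\]
Thus \eqref{eq:good2} and Markov's inequality give
\begin{equation}\label{eq:good3}
\hat P(\dev_\pi>2\tau)\le e^{-s}/20\qquad\text{for every policy }\pi.
\end{equation}

\textbf{Step 4: Adaptive learners.} After conditioning on its internal randomness, we may assume that the learner is deterministic and makes exactly $N$ comparisons. Sums below range over the transcripts it can produce, so that $\sum_T\bar\ell_T=1$.

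First run the learner with $\theta\sim P$. Then $\E\log R_T(\theta)=I(\theta;T)$ and $\E[1/R_T(\theta)]=1$. Hence $\E(\log R_T(\theta))_+\le I(\theta;T)+1\le s/20$. Markov's inequality gives
\[
\sum_T\bar\ell_T\,\E_P\varphi_T=\Pr(R_T(\theta)\le e^s)\ge19/20.
\]
Now run it with $\theta\sim\hat P$. By \eqref{eq:good1},
\[
\Pr(R_T(\theta)\le e^s)=\sum_T\bar\ell_T\,\E_{\hat P}\varphi_T\ge18/20.
\]
The output $\hat\pi$ is a function of $T$, so \eqref{eq:good3} gives
\[
\Pr\big(R_T(\theta)\le e^s,\ \dev_{\hat\pi}(\theta)>2\tau\big)\le\sum_T\bar\ell_T\,e^s\,\hat P(\dev_{\hat\pi(T)}>2\tau)\le1/20.
\]
With probability at least $17/20$, therefore, $J(\hat\pi,\theta)\le p+\alpha(q-p)+2\tau$. Compatibility gives $J(g_E,\theta)=q$. Multiplying by $\rho$ completes the proof.
\end{proof}

\subsection{Choice of Parameters}
We use the following consequence of Assumption~\ref{asp}. Fix $b>0$ and a polynomial in $N$, $L$, $D$ and $1/\eps$. If $A$ is large enough, then $e^{bL}$ exceeds that polynomial. In addition, $L\ge A$ and $D\ge\log A$.

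\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1: Small $u$.} Suppose that $u\le10^{-8}$. Put
\[
\rho^2=\frac{10^{-5}L}{N+L},\qquad\gamma=\frac{6\eps}{\rho},\qquad n=\Big\lfloor\frac{L}{32\gamma^2}\Big\rfloor,\qquad p=\frac12,\qquad q=\frac{\lceil(1/2+\gamma)n\rceil}{n},
\]
and take $\alpha=1/2$, $\tau=\gamma/8$, $s=L/4096$. Then $\gamma^2=3.6\cdot10^6u$, so $6\eps\le\gamma\le1/4$. Also $n\ge L/(64\gamma^2)\ge1/\gamma$, so $\gamma\le q-p\le2\gamma$. We check the conditions of Lemma~\ref{lem:hard}.

For (i), Lemma~\ref{lem:info} gives $I(\theta;T)\le10^{-5}L/8\le s/20-1$.

For (ii), $n\,\dev_g$ is the sum of two independent centered terms. One is a sample without replacement from the teacher's entries, and the other is a sum of independent Bernoulli entries. Sampling without replacement has no larger moment generating function than sampling with replacement \cite[Theorem 4]{hoeffding}. Hoeffding's bound therefore gives $P(\dev_g>\tau)\le e^{-2n\tau^2}\le e^{-L/2048}$. This is at most $\tau e^{-s}/40$, because $\tau\ge\eps/2$.

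For (iii), $n\,\kl(q,p)\le4n(q-p)^2\le L/2$. Moreover, $n\le L/\eps^2$, so $n$, $\Lambda$ and $1/\tau$ are polynomially bounded.

The lemma gives a gap of at least $\rho\gamma/4=3\eps/2$ with probability at least $3/4$. The expected positive part of the gap then exceeds $\eps$. Consequently,
\[
B^*\ge n(D/2-2)\ge cLD/u\ge\tfrac c2\,LD/\log(1+u).
\]

\textbf{Step 2: Large $u$.} Fix $\delta\in(0,1/10]$ and let $u\ge A_\delta$, where $A_\delta$ is sufficiently large. Put
\[
p=u^{-(1+\delta)},\qquad q=1,\qquad\rho=\frac{2\eps}{\delta}\le1,\qquad n=\Big\lfloor\frac{(1-\delta)L}{\log(1/p)}\Big\rfloor,
\]
and take $\alpha=1-4\delta$, $\tau=\delta$, $s=\delta L/8$. Since $u\le N+1$, we have $\log(1/p)\le\delta L$. Hence
\[
(1-2\delta)L\le n\log(1/p)\le(1-\delta)L.
\]
For (i), the teacher's entries are now fixed. Using $N\eps^2\le uL$, Lemma~\ref{lem:info} gives
\[
I(\theta;T)\le N\rho^2p\log(1/p)\le8\delta^{-2}Lu^{-\delta}\log u\le s/20-1.
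\]
For (ii), $\dev_g>\delta$ requires more than $\delta n$ ones among at most $n$ independent ${\rm Bernoulli}(p)$ entries. This has probability at most
\[
2^np^{\delta n}\le p^{\delta n/2}\le e^{-\delta L/4}\le\tau e^{-s}/40.
\]
For (iii), the left side is at least $e^{\delta L}/(2(n+1))$, and $n\le L$.

The lemma gives a gap of at least $\rho(4\delta(1-p)-2\delta)\ge\rho\delta=2\eps$ with probability at least $3/4$. Since $D\ge2/\delta$,
\[
B^*\ge n\big((1-4\delta)D-2\big)\ge(1-5\delta)\frac{(1-2\delta)LD}{(1+\delta)\log u}\ge(1-8\delta)\frac{LD}{\log u}.
\]
This proves the second claim of the theorem.

\textbf{Step 3: Intermediate $u$.} Suppose that $10^{-8}<u<A_{1/10}$. Increase the label budget to $N'=\lceil A_{1/10}L/\eps^2\rceil$, which cannot increase $B^*$. The new value of $u$ lies in $[A_{1/10},A_{1/10}+2]$. If $A$ is large enough, Assumption~\ref{asp} holds for $N'$ with constant $A_{1/10}$. Step 2 gives $B^*\ge cLD$. As $\log(1+u)$ is bounded below in this range, Steps 1--3 together prove $B^*\ge cLD/\log(1+u)$ for all $u$.

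\textbf{Step 4: The term $L$.} Let $n=\lfloor L/\log2\rfloor$ and fix two responses $y_1,y_2$. For each $g\in\{y_1,y_2\}^{[n]}$, consider the teacher $g$ and the reward $r_g(x,y)=\mathbf 1\{y=g(x)\}$, with uniform $d_0$. A sufficient class for these rewards must contain, for each $g$, a policy with $J(\pi,r_g)\ge3/4$. By Hoeffding's inequality, one policy achieves this for at most a fraction $e^{-n/8}$ of the maps $g$. Thus $B^*\ge n/8\ge cL$. Averaging the two lower bounds proves the first claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:offline}]
Apply Lemma~\ref{lem:hard} with $N=0$ on the response set $\Y\setminus\{y_0\}$. Put $\gamma=6\eps$ and take
\[
\rho=q=1,\quad p=1-\gamma,\quad n=\lfloor L/(4\gamma)\rfloor,\quad\alpha=1/2,\quad\tau=\gamma/8,\quad s=L/4096.
\]
Condition (i) is immediate. For (ii), $\dev_g>\tau$ means that the number of zeros selected by $g$ falls more than $\gamma n/8$ below its mean, which is at most $\gamma n$. This has probability at most $e^{-\gamma n/128}\le e^{-L/1024}$. Condition (iii) follows from $n\,\kl(1,p)\le2\gamma n\le L/2$. Thus, without labels, every class of capacity at most $cnD$ suffers a gap of at least $3\eps/2$ with probability at least $3/4$.

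Extend each reward by $r(x,y_0)=0$. Moving a student's mass from $y_0$ to a fixed other response cannot lower its reward, so the conclusion also holds for students on $\Y$. Every reward in the hard distribution equals $1$ on the teacher's responses and $0$ on $y_0$. The permitted comparisons therefore have known label distributions, and a learner without labels can simulate them. Finally, $nD\ge cLD/\eps$.
\end{proof}

\section{Proof for Moment-Matching PbKD}
\begin{proof}[Proof of Theorem~\ref{thm:token}]
For $f\in\F$, let $r_f(x,y)$ be the value of $f$ at the last token of $y$. Keep only the critics that are \emph{consistent} with the teacher: $f(s,a)$ must equal the expectation of $r_f$ when the teacher completes $(s,a)$. The critic $Q^*$ is consistent, and $r_{Q^*}=r^*$. Maintain the weights $w_t$ of Algorithm~\ref{alg:online} on these critics, using the likelihood of $r_f$. Fix a default token $a_0$.

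In round $t$, build the student one position at a time, as in forward training \cite{ross}. For $h=0,\dots,H-1$, let $\mu_h$ be the distribution of the state with $h$ tokens under the positions already built. Call Algorithm~\ref{alg:student} with fresh samples from $w_t$, prompt distribution $\mu_h$, response set $\A$, default $a_0$, the teacher's next-token policy, and parameters $\eps/H$ and $u/H^2$. Its output is the student's policy at position $h$.

To obtain the label of round $t$, draw $h$ uniformly, $s\sim\mu_h$, and $a\sim\frac12(\pi_E+\pi^t)(\cdot\mid s)$. Let the teacher complete both $(s,a)$ and $(s,a_0)$, and let $z_t$ compare the two completions. The final output is $\pi^t$ for a uniformly random round. If $N=0$, run one round without a label.

By consistency,
\[
f(s,a)-f(s,a_0)-Q^*(s,a)+Q^*(s,a_0)=\E\big[\Delta_{r_f}(z_t)-\Delta_{r^*}(z_t)\mid s,a\big].
\]
Apply Jensen's inequality and Lemma~\ref{lem:post}, as in the proof of Theorem~\ref{thm:upper}. For the call indexed by a uniformly random pair $(t,h)$, the left side of \eqref{eq:var} is at most
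\[
\frac{208L}{N+L}=\frac{208\,(\eps/H)^2}{u/H^2}.
\]
Lemma~\ref{lem:call} therefore gives $\E[(\Gamma_{t,h})_+]\le\eps/H$, where
\[
\Gamma_{t,h}=\E_{s\sim\mu_h}\big[\E_{a\sim\pi_E(\cdot\mid s)}Q^*(s,a)-\E_{a\sim\pi^t(\cdot\mid s)}Q^*(s,a)\big].
\]
This is the loss from letting the student generate $h+1$ tokens rather than $h$ before the teacher takes over. These losses telescope, so $\Gamma(\pi^t,r^*)=\sum_h\Gamma_{t,h}$. Hence $\E[\Gamma(\hat\pi,r^*)_+]\le\eps$. The counting argument in the proof of Theorem~\ref{thm:upper}, applied at each of the $H$ positions with members drawn from $\F$, gives the bounds on $K_{\rm tok}$ and $\log|\Pi|$.
\end{proof}

\end{document}
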